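# Optimal Descent Schedules for the Method of Relaxations, with a Nearly Linear Bound on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of relaxations computes a harmonic function on a graph by repeatedly moving one value towards, or past, the average of its neighbors. It is a descent method when the relaxation factors lie between 0 and 2. We determine, up to logarithmic factors, the length of the shortest fixed schedule of such steps that halves every error. The result covers every graph of bounded degree and minimum degree at least three, with any set of labelled vertices. The answer is the value of a linear program that compares two electrical conductances of each vertex set. For every domain of $n$ points in $\mathbb Z^d$, $d\ge2$, it gives $n\,\mathrm{polylog}\,n$ steps, whereas optimal successive over-relaxation needs order $n^{1+1/d}$ on a cube. For planar graphs the optimum is $\sum_i\sqrt{R_i}$, where $R_i$ is the effective resistance from vertex $i$ to the labels. On expanders, the square root of the condition number cannot be improved.

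**Keywords:** Method of relaxations, successive over-relaxation, Dirichlet problem, semi-supervised learning on graphs.

## 1 Introduction

A standard way to label the vertices of a partially labelled graph is to extend the known labels to a function of minimal energy [ZGL03]. Marié and Herbster [MH06] studied how to compute this extension by the method of relaxations. The method stores one number per vertex, reads a single neighborhood at each step, and never increases the energy. Their analysis of the steepest update rule gives $O(n^4)$ steps. We ask how few steps are needed when the order of the updates and their relaxation factors $\omega\in[0,2]$ are chosen as well as possible.

Without over-relaxation much is known. Gan, Peres and Zuo [GPZ25] show that uniformly random updates take $n$ times the maximal hitting time of the labels, up to a logarithm. They also show that some graphs need order $n^4$ updates in every order. Florescu, Peres and Rácz [FPR18] prove that spreading a nonnegative residual over distance $s$ in $\mathbb Z^d$ takes order $s^{d+2}$ moves. Greedy and randomized rules are compared in [FS23].

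With over-relaxation, the benchmark is Young's successive over-relaxation (SOR) [You54]. It replaces the condition number by its square root, which gives order $n^{1+1/d}$ steps per digit on a $d$-dimensional cube. Varga [Var59] studied other orderings of the sweep. Changing the factor from sweep to sweep, as in the cyclic Chebyshev method [GV61], gives the same asymptotic rate. Arbitrary orders with varying factors were considered by Ostrowski [Ost54], but we know of no such scheme that improves Young's exponent. Multigrid [Bra77] and fast Laplacian solvers [ST14] are faster, but they use auxiliary vectors and auxiliary graphs.

We show that the square root of the condition number is not the limit of the method, and we identify the true limit. For a set $S$ of unlabelled vertices, let $c(S)$ be the conductance between $S$ and the labels. Let $b(S)$ be the least conductance, inside $S$, between two tenths of $S$. The vertices of $S$ must be relaxed about $\sqrt{b(S)/c(S)}$ times each on average, and this is the only obstruction. More precisely, let $W$ be the least total number of updates that meets all these requirements. Then the optimal schedule length $T$ satisfies

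$$\frac{W}{C\log n}\le T\le C\,W\log^{13}n .$$

On every lattice domain $W$ is nearly linear in $n$. The upper bound uses only two values of the relaxation factor. With a single value, no order beats Young's exponent.

The construction rests on the fact that a relaxation with $\omega=2$ is a reflection in the energy norm. Products of these reflections can gather the energy of a smooth component of the error onto one vertex, where an ordinary relaxation removes it.

The model and the quantity $W$ are defined in Sects. 2–4. Sects. 5 and 6 show how to minimize the energy along a prescribed function using only single-vertex steps. The main theorem and its applications are in Sect. 7, and its scope is discussed in Sect. 8.

## 2 Relaxations for the Dirichlet Problem

Let $G=(V,E)$ be a finite, simple, connected graph whose edges are unit resistors. Voltages, or *labels*, are prescribed on a nonempty set $K$. We seek the function $g^*$ that agrees with them and is harmonic on $U=V\setminus K$. A *relaxation* at $i\in U$ with factor $\omega\in[0,2]$ is the update

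$$g_i\leftarrow(1-\omega)\,g_i+\frac{\omega}{d_i}\sum_{j:\,ij\in E}g_j , \tag{1}$$

where $d_i$ is the degree of $i$. These are exactly the factors for which (1) never increases the energy.

A *schedule* is a finite sequence of pairs $(i,\omega)$. It may depend on $G$ and $K$, but not on the labels or the initial guess. It acts on the error $f=g-g^*$ by a linear map $M$. We say that it *halves the error* if $\|M\|\le1/2$ in the energy norm. We write $T=T(G,K)$ for the least length of such a schedule. Relative accuracy $\epsilon$ is then reached in $T\lceil\log_2(1/\epsilon)\rceil$ steps.

## 3 Notation

Put $n=|U|$, and let $G[S]$ be the subgraph induced by $S$. The components of $G[U]$ do not interact, so we assume that $G[U]$ is connected and $n\ge3$. Unlabelled vertices have degree at most $\Delta$. Implied constants depend only on $\Delta$ unless stated otherwise.

Functions on $U$ are extended by zero to $K$, and $e_i$ is the indicator of $i$. Let $A$ be the Laplacian of $G$ restricted to the rows and columns in $U$. All inner products, norms and operator norms refer to the energy:

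$$\langle f,g\rangle=f^\top Ag=\sum_{ij\in E}(f_i-f_j)(g_i-g_j),\qquad \|f\|^2=\langle f,f\rangle .$$

The smallest eigenvalue of $A$ is $\mu_1$. We write $x^+=\max(x,0)$, and $N(S)=\sum_{i\in S}N_i$ for a function $N$.

## 4 Graphs, Capacities and Loads

The *capacity* of a nonempty set $S\subseteq U$ is

$$c(S)=\min\{\|f\|^2:\ f\ge1\text{ on }S\}.$$

It is increasing in $S$. The effective resistance from $i$ to $K$ is $R_i=1/c(\{i\})=(A^{-1})_{ii}$. Testing with $e_i$, and applying Cauchy–Schwarz along a path from $i$ to $K$, gives

$$f_i^2\le R_i\|f\|^2,\qquad 1/\Delta\le R_i\le n . \tag{2}$$

In particular, the eigenvalues of $A$ lie in $[n^{-2},2\Delta]$.

For $|S|\ge2$, the *splitting conductance* of $S$ is

$$b(S)=\min_\varphi\sum_{ij\in E(G[S])}(\varphi_i-\varphi_j)^2 .$$

Here $\varphi:S\to[0,1]$ must equal 0 on at least $|S|/10$ vertices and equal 1 on at least $|S|/10$ vertices. We set $b(S)=0$ for singletons. This quantity is related to the $\ell^2$ Poincaré profile of [HMT20].

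Suppose that a function $f$ is at most $a$ on a tenth of $S$ and at least $a+w$ on a tenth of $S$, with $w>0$. Truncating and rescaling it gives

$$b(S)\le w^{-2}\sum_{ij\in E(G[S])}(f_i-f_j)^2 . \tag{3}$$

**Definition 1.** Let $\psi(S)=\sqrt{b(S)/c(S)}$. A *load* is a function $N:U\to[1,\infty)$ such that

$$N(S)\ge|S|\,\psi(S)\quad\text{for every nonempty }S\subseteq U. \tag{4}$$

We define $W=W(G,K)$ as the minimum of $N(U)$ over all loads.

We have $b(S)\le\Delta|S|$, $c(S)\ge\mu_1|S|$ and $\mu_1\le\Delta$. Hence the constant $\sqrt{\Delta/\mu_1}$ is a load, and

$$n\le W\le n\sqrt{\Delta/\mu_1}=O(n^2). \tag{5}$$

## 5 Reflections in the Hilbert Space of Errors

For $w\ne0$ define the projection and the reflection

$$P_wf=f-\frac{\langle f,w\rangle}{\|w\|^2}\,w,\qquad H_w=2P_w-I .$$

The map $P_w$ minimizes the energy along $w$. Relaxations at $i$ with factors 1 and 2 act on the error as $P_i:=P_{e_i}$ and $H_i:=H_{e_i}$. We call $H_w$ an *edge reflection* if the support of $w$ is contained in an edge of $G[U]$.

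Our upper bound uses the following condition, which holds whenever all unlabelled vertices have degree at least 3:

$$d_id_j\ge5\quad\text{for every edge }ij\text{ of }G[U]. \tag{H}$$

It allows us to apply the Solovay–Kitaev theorem, much as a single beam splitter is made universal in linear optics [BA14].

**Theorem 1 (Solovay–Kitaev; see [DN06]).** *Let a finite set, closed under inverses, generate a dense subgroup of $SU(2)$. For $0<\eta\le1/2$, every element of $SU(2)$ is within $\eta$ of a product of $O(\log^4(1/\eta))$ generators. The constant depends only on the generating set.*

The same statement holds for $SO(3)$: take both lifts of each generator to $SU(2)$.

**Lemma 1.** *Assume (H), and let $0<\eta\le1/2$. Every edge reflection is within $\eta$ of a product of $O(\log^4(1/\eta))$ relaxations with factor 2.*

*Proof.* Let $w$ be supported on the edge $ij$. Some third unlabelled vertex $k$ is adjacent to this edge, say to $j$. The maps $H_i,H_j,H_k,H_w$ preserve the three-dimensional Euclidean space $X=\mathrm{span}(e_i,e_j,e_k)$ and fix its orthogonal complement.

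On $X$, the product $H_iH_j$ is a rotation through $2\theta$, where $\cos\theta=-1/\sqrt{d_id_j}$. By (H), the number $2\cos2\theta=4/(d_id_j)-2$ is rational and lies strictly between $-2$ and $-1$. It is therefore not an algebraic integer, so $\theta/\pi$ is irrational. The powers of $H_iH_j$ are thus dense among the rotations about the normal to $\mathrm{span}(e_i,e_j)$.

The same holds for $H_jH_k$, with a different axis. Two independent elements generate the Lie algebra of $SO(3)$, so these two rotations generate a dense subgroup. Apply Theorem 1 to the rotation $H_wH_i$, and multiply the resulting word on the right by $H_i$. For given $\Delta$, the Gram matrix of $e_i,e_j,e_k$ has finitely many possible values, so the constant is uniform. □

## 6 Minimization Along a Function

We now implement $P_v$ for a function $v$ with large support. We first build $v$ one value at a time while keeping the energy small. We then turn this construction into a product of reflections.

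### 6.1 Tours

A *tour* for $v$, based at $x$, consists of:

- a closed walk $x=x_0,x_1,\dots,x_\ell=x$ in $G[U]$, which is allowed to stay in place;
- functions $0=p^0,p^1,\dots,p^\ell=v$ such that $p^t-p^{t-1}$ is a multiple of $e_{x_t}$.

Its *length* is $\ell$ and its *radius* is $\max_t\|p^t\|$.

The *$k$-fold repetition* of a tour performs it $k$ times with all increments divided by $k$. If the original radius is $\rho$, the result is a tour for $v$ of length $k\ell$ whose functions all lie within $\rho/k$ of the segment $[0,v]$.

Put $h=\lceil\log n/\log(10/9)\rceil$. The next construction is a nested dissection [Geo73] with slightly overlapping parts.

**Lemma 2.** *Let $N$ be a load, and let $v:U\to[0,1]$ have nonempty connected support $S$. Then $v$ has a tour of radius $O(h^2\|v\|)$ and length*

$$O\Big(h|S|+h^3N(S)\frac{\sqrt{c(S)}}{\|v\|}\Big).$$

*Proof.* Put $B=\sqrt{c(S)}$ and $\alpha_j=3(h+1)(j+1)$. Define $\gamma_0=1$, $\delta_0=0$ and

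$$\gamma_j=2+(1+2/h)\gamma_{j-1},\qquad \delta_j=h\gamma_j+(1+2/h)\delta_{j-1}.$$

Since $(1+2/h)^h\le e^2$, we have $\gamma_h=O(h)$ and $\delta_h=O(h^3)$. We prove the following statement by induction on $j=0,\dots,h$.

> Let $u:U\to[0,1]$ have nonempty connected support $Q\subseteq S$ with $|Q|\le(10/9)^j$. Let $r>0$ satisfy $\|u\|\le(h-j+1)r$. Then $u$ has a tour, based at any prescribed vertex of $Q$, of radius at most $\alpha_jr$ and length at most $\gamma_j|Q|+\delta_jN(Q)B/r$.

The lemma is the case $j=h$, $u=v$, $r=\|v\|$. If $|Q|=1$, one step suffices. So let $|Q|\ge2$, which forces $j\ge1$.

*Splitting.* Let $\varphi$ attain $b(Q)$. Among the $h$ disjoint sets $\{a/h<\varphi<(a+1)/h\}$, $a=0,\dots,h-1$, there is one, say $Z$, with

$$|Z|/|Q|+N(Z)/N(Q)\le2/h .$$

For this $a$, put $\chi=\min(1,(h\varphi-a)^+)$, $u'=\chi u$ and $u''=(1-\chi)u$. The supports of $u'$ and $u''$ cover $Q$ and intersect in $Z$. Each has at most $9|Q|/10$ vertices.

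Along an edge inside $Q$, the absolute increment of $u'$ is at most that of $u$ plus that of $\chi$. Along an edge leaving $Q$, it is at most that of $u$. The same is true of $u''$. Hence $\|u'\|,\|u''\|\le\|u\|+h\sqrt{b(Q)}$. Set $k=1+\lfloor h\sqrt{b(Q)}/r\rfloor$. Then

$$\|u'\|,\ \|u''\|\le(h-j+2)\,kr\le(h+1)\,kr. \tag{6}$$

By (4) and $c(Q)\le c(S)$,

$$k|Q|\le|Q|+hN(Q)B/r . \tag{7}$$

*Assembling.* Restrict $u'$ to each connected component of its support, and do the same with $u''$. Call the resulting functions *pieces*. The pieces of $u'$ are mutually orthogonal, and so are those of $u''$. By (6), each piece satisfies the induction hypothesis with parameters $j-1$ and $kr$. Moreover, any sum of distinct pieces has norm at most $2(h+1)kr$.

Walk around a spanning tree of $G[Q]$ from the prescribed base. For each piece, insert its tour once, at some visit to its support. This gives a tour for $u$ of radius at most $(2(h+1)+\alpha_{j-1})kr$ and length at most

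$$2|Q|+\Big(1+\frac2h\Big)\Big(\gamma_{j-1}|Q|+\delta_{j-1}\frac{N(Q)B}{kr}\Big)=\gamma_j|Q|+\Big(1+\frac2h\Big)\delta_{j-1}\frac{N(Q)B}{kr}.$$

Its $k$-fold repetition has radius at most $\|u\|+(2(h+1)+\alpha_{j-1})r\le\alpha_jr$. By (7), its length is at most $\gamma_j|Q|+\delta_jN(Q)B/r$. □

### 6.2 Carrying the Energy

The energy varies along a tour, while reflections conserve it. We store the surplus at the current vertex of the walk. This resembles the travelling energy reservoir in Creutz's microcanonical sampler [Cre83], although here no extra variable is needed.

**Lemma 3.** *Let $v\ne0$ have a tour based at $x$, of length $\ell$ and radius at most $k\|v\|$, where $k$ is a positive integer. For $0<\eta\le1/2$ there is a product $F$ of $O(k\ell\log(1/\eta))$ edge reflections such that*

$$\|F^{-1}P_xF-P_v\|\le\eta .$$

*Proof.* Normalize $\|v\|=1$, and let $(p^t)$ be the $k$-fold repetition of the tour. Each $p^t$ is within distance 1 of $\beta v$ for some $\beta\in[0,1]$. For $0<s\le1/2$, the functions $(1-s)v-sp^t$ lead from $(1-s)v$ to $(1-2s)v$. Their norms are at most $(1-s-s\beta)+s\le1$.

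Concatenate these sequences for $s=2^{-q},2^{-q+1},\dots,1/2$. We obtain a closed walk $x_0,\dots,x_m$ based at $x$, with $m=qk\ell$, and functions

$$u^0=(1-2^{-q})v,\quad u^1,\ \dots,\quad u^m=0$$

of norm at most 1. Each difference $u^t-u^{t-1}$ is a multiple of $e_{x_t}$.

Choose $a_t\in\mathbb R$ such that $z^t=u^t+a_te_{x_t}$ has norm 1 and $a_t\langle u^t,e_{x_t}\rangle\ge0$. This is possible by continuity, and it gives $\|z^t-u^t\|^2\le1-\|u^t\|^2$.

The difference $w^t=z^t-z^{t-1}$ is supported on $\{x_{t-1},x_t\}$. If it is nonzero, the edge reflection $H_{w^t}$ maps $z^{t-1}$ to $z^t$, because the two have equal norms. Let $F$ be the composition of these reflections. Then $Fz^0=z^m$ is a multiple of $e_x$, so $F^{-1}P_xF=P_{z^0}$. Finally,

$$\|P_{z^0}-P_v\|\le2\|z^0-v\|\le2\big(2^{-q}+\sqrt{2\cdot2^{-q}}\big),$$

which is at most $\eta$ for some $q=O(\log(1/\eta))$. □

The map $F$ depends only on $v$ and its tour, and the conclusion is an operator bound. It therefore applies to every error.

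## 7 Relaxation Schedules

### 7.1 A Lower Bound for Each Set

When the energy is small, the central values of a well-connected set stay close together. The set can then move only in small steps.

**Lemma 4.** *Let $f^0,f^1,\dots,f^\ell$ satisfy $\|f^t\|^2\le c(S)$, with consecutive terms differing at no more than one vertex. Suppose that $f^0\ge1$ and $f^\ell\le1/2$ on $S$. Then at least $|S|\psi(S)/40$ of the changes occur at vertices of $S$.*

*Proof.* We may assume $b(S)>0$, so $m=|S|\ge2$. Put $\tau=1/\psi(S)$ and fix $s\in(1/2,1)$. At some time exactly $\lfloor m/2\rfloor$ vertices of $S$ have value above $s$. At that time, at least $m/3$ values are above $s$ and at least $m/3$ are not.

If a tenth of the values were at least $s+\tau$ and a tenth were at most $s-\tau$, then (3) would give $b(S)\le c(S)/(4\tau^2)=b(S)/4$. This is impossible, so at least $m/3-m/10\ge m/5$ vertices have value within $\tau$ of $s$.

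Let $i\in S$ be changed $N_i\ge1$ times. It takes at most $2N_i$ values. The set of $s$ within $\tau$ of one of them has measure at most $4\tau N_i$. Integrating over $s\in(1/2,1)$ gives $m/10\le4\tau N(S)$. □

### 7.2 A Sparse Family of Directions

Multigrid can be viewed as minimization along a redundant family of functions [Gri94]. We need such a family on an arbitrary graph, covering each vertex only lightly. We obtain it by applying Maz'ya's dyadic truncation [Maz11] to columns of the resolvent, which are close relatives of personalized PageRank vectors [ACL06].

**Lemma 5.** *There is a finite indexed family of functions $v:U\to[0,1]$, with nonempty connected supports $S_v$, and positive numbers $\lambda_v,a_v$, such that:*

1. *$\|v\|^2\le1/\lambda_v$ and $c(S_v)\le1/\lambda_v$;*
2. *$\sum_{v:\,j\in S_v}a_v=O(\log^2n)$ for every $j\in U$;*
3. *$\sum_va_v\lambda_v\langle f,v\rangle^2\ge\|f\|^2$ for every $f$.*

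*Proof.* Let $\sigma$ range over the integer powers of two in $[1/(2n^2),2\Delta]$. The matrix $(A+\sigma I)^{-1}$ is symmetric, and its entries are nonnegative by the maximum principle. Its row sums are at most $1/\sigma$, because $A\mathbf 1\ge0$. Let $g^{\sigma,i}$ be its $i$th column.

Let $\lambda_0$ be the largest power of two not exceeding $1/(72\Delta n)$. Let $\lambda$ range over the $J=O(\log n)$ powers of two in $[\lambda_0,2n^2]$. For each triple $(\sigma,i,\lambda)$, write $g=g^{\sigma,i}$ and define

$$v=\frac{\min(g,2\lambda)-\min(g,\lambda)}{\lambda},\qquad\lambda_v=\lambda,\qquad a_v=18J\sigma\lambda .$$

We discard the triples with $v=0$. The support of $v$ is $S_v=\{g>\lambda\}$.

If $j\ne i$, then $(d_j+\sigma)g_j$ is the sum of $g$ over the neighbors of $j$. So $g$ has no positive local maximum other than $i$. Every component of $S_v$ therefore contains $i$, and $S_v$ is connected.

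*Property 1.* Let $\Phi$ be nondecreasing and 1-Lipschitz, with $\Phi(0)=0$. Comparing edge by edge,

$$\|\Phi(g)\|^2\le\langle\Phi(g),g\rangle=\Phi(g)^\top(e_i-\sigma g)\le\Phi(g_i).$$

Hence $\|\lambda v\|^2\le\lambda$ and $\|\min(g,\lambda)\|^2\le\lambda$. The first inequality bounds $\|v\|$. The second bounds $c(S_v)$, since $\min(g,\lambda)/\lambda$ equals 1 on $S_v$.

*Property 2.* The values of $\lambda$ below $g^{\sigma,i}_j$ sum to at most $2g^{\sigma,i}_j$, and $\sum_ig^{\sigma,i}_j\le1/\sigma$. So each of the $O(\log n)$ values of $\sigma$ contributes at most $36J$.

*Property 3.* For each eigenvalue $\mu$ of $A$, some $\sigma$ lies in $(\mu/2,\mu]$. This $\sigma$ satisfies $\sigma\mu^2/(\mu+\sigma)^2\ge2\mu/9$. Therefore

$$\sum_{\sigma,i}\sigma\langle f,g^{\sigma,i}\rangle^2=\sum_\sigma\sigma f^\top A^2(A+\sigma I)^{-2}f\ \ge\ \frac29\|f\|^2. \tag{8}$$

Since $g\le2n^2$, we have $g=\min(g,\lambda_0)+\sum_\lambda\lambda v$. By Cauchy–Schwarz,

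$$\langle f,g\rangle^2\le2\lambda_0\|f\|^2+2J\sum_\lambda\lambda^2\langle f,v\rangle^2 .$$

Insert this in (8). As $\sum_\sigma\sigma\le4\Delta$, the first terms contribute at most $8\Delta n\lambda_0\|f\|^2\le\|f\|^2/9$. What remains is Property 3. □

### 7.3 Convergence of the Best Schedule

**Theorem 2.** *Assume (H). There is a constant $C$, depending only on $\Delta$, such that*

$$\frac{W}{C\log n}\le T\le C\,W\log^{13}n .$$

*The upper bound is achieved with the two factors 1 and 2. It is also achieved with 1 and a single factor slightly below 2. The lower bound does not require (H).*

*Proof.* **Lower bound.** Suppose that a schedule halves the error and relaxes vertex $i$ exactly $N_i$ times. Repeat it $r=\lceil\log_2(2n\sqrt\Delta)\rceil$ times, starting from a function that attains $c(S)$. The energy never exceeds $c(S)\le\Delta n$. By (2), all final values are at most $2^{-r}n\sqrt\Delta\le1/2$.

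Taking $S=\{i\}$ shows that $N_i\ge1$. Lemma 4 then shows that $40rN$ is a load, so $W\le40rT$.

**Upper bound.** Fix a load with $N(U)=W$, and take the family of Lemma 5. Put

$$\pi_v=a_v\lambda_v\|v\|^2\le a_v,\qquad \Pi=\sum_v\pi_v,\qquad m=\lceil\Pi\ln(256n)\rceil .$$

Properties 2 and 3 give $1\le\Pi=O(n\log^2n)$.

*Cost of one direction.* Apply Lemmas 2 and 3 with $\eta=1/(8m)$. Then $P_v$ is approximated within $\eta$ by a sequence of edge reflections and one ordinary relaxation. By Property 1 and $|S_v|\le N(S_v)$, the number of these operations is

$$\ell_v=O\Big(\frac{h^6N(S_v)}{\sqrt{\lambda_v}\,\|v\|}\Big).$$

Using $\sqrt{\lambda_v}\|v\|\le1$ and Property 2,

$$\sum_v\pi_v\ell_v=O(h^6)\sum_va_vN(S_v)=O(h^8W). \tag{9}$$

*Choice of the directions.* We use random projections, as in [SV09]. Draw $v_1,\dots,v_m$ independently with probabilities $\pi_v/\Pi$. By Property 3, a single draw satisfies

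$$\mathbb E\|P_vf\|^2=\|f\|^2-\frac1\Pi\sum_va_v\lambda_v\langle f,v\rangle^2\le\Big(1-\frac1\Pi\Big)\|f\|^2 .$$

Let $M_0=P_{v_m}\cdots P_{v_1}$. Iterating, and summing over an orthonormal basis, gives $\mathbb E\|M_0\|^2\le ne^{-m/\Pi}\le1/256$. By (9), $\mathbb E\sum_t\ell_{v_t}=O(h^9W)$. Markov's inequality now gives an outcome with

$$\|M_0\|\le1/8,\qquad L:=\sum_t\ell_{v_t}=O(h^9W).$$

*The schedule.* Fix this outcome and replace each $P_{v_t}$ by its approximation. Then replace each edge reflection using Lemma 1, with accuracy $1/(8L)$. By (5), $\log(8L)=O(h)$, so the resulting schedule has length $O(h^{13}W)$.

All the operators involved have norm at most 1, so approximation errors add. Each of the two replacements changes the product by at most $1/8$. The final map therefore has norm at most $3/8$. By continuity, its norm stays below $1/2$ when the factor 2 is slightly decreased. □

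### 7.4 Lattices, Planar Graphs and Expanders

**Corollary 1.** *Let $d\ge2$, let $U\subset\mathbb Z^d$ be any connected set of $n\ge3$ points, and let $K$ be its outer boundary. Then $T=O(n\log^{14}n)$, with a constant depending only on $d$.*

*Proof.* We first show that $b(S)=O(m^{1-2/d})$, where $m=|S|$. We may assume $m\ge10$. For a uniformly random unit vector $\theta$ and distinct points $x,y$, the probability that $|\theta\cdot(x-y)|\le w$ is $O(w/|x-y|)$. Also, $\sum_{y\in S\setminus\{x\}}1/|x-y|=O(m^{1-1/d})$. Take $w$ to be a small constant times $m^{1/d}$. Then for some $\theta$, at most $m^2/4$ ordered pairs of distinct points of $S$ satisfy $|\theta\cdot(x-y)|\le w$.

Let $a$ and $a'$ be the $\lceil m/10\rceil$th smallest and the $\lceil m/10\rceil$th largest values of $\theta\cdot x$ on $S$. At least $0.8m$ points have values in $[a,a']$, and they form more than $m^2/4$ ordered pairs. Thus $a'-a>w$, and (3) gives $b(S)\le dm/w^2=O(m^{1-2/d})$.

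For $d\ge3$, finitely supported functions on $\mathbb Z^d$ satisfy the Sobolev inequality [Woe00]

$$\Big(\sum_x|f_x|^{2d/(d-2)}\Big)^{1-2/d}=O(\|f\|^2).$$

It gives $c(S)=\Omega(m^{1-2/d})$, so $\psi(S)=O(1)$ and $W=O(n)$.

For $d=2$, the set $U$ lies inside the box of radius $n$ around any of its points. The resistance from the center of that box to its boundary is $O(\log n)$ [LP16]. Hence $c(S)=\Omega(1/\log n)$ and $W=O(n\sqrt{\log n})$.

Condition (H) holds in both cases, so Theorem 2 applies. □

**Corollary 2.** *If $G[U]$ is planar and (H) holds, then*

$$\frac14\sum_{i\in U}\sqrt{R_i}\ \le\ T\ \le\ O(\log^{13}n)\sum_{i\in U}\sqrt{R_i}.$$

*Proof.* For the lower bound, start from $f=A^{-1}e_i$. Then $f_i=\|f\|^2=R_i$, while $(Mf)_i=\langle Mf,f\rangle\le R_i/2$. All iterates have norm at most $\sqrt{R_i}$, so one step changes the value at $i$ by at most $2\sqrt{R_i}$. Vertex $i$ is therefore relaxed at least $\sqrt{R_i}/4$ times.

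For the upper bound we show that $b(S)=O(1)$, following the circle-packing arguments of [ST07, Har11]. We may assume $m=|S|>10$. By the Koebe–Andreev–Thurston theorem, the vertices of $S$ correspond to discs in the plane with disjoint interiors, and adjacent vertices correspond to tangent discs. Let their radii be $r_i$.

Take a smallest closed disc containing at least $m/10$ centers. Say it has center 0 and radius $\rho>0$. The concentric disc $D$ of radius $2\rho$ is covered by nine squares of side $4\rho/3$, each contained in a disc of radius less than $\rho$. So at least $m/10$ centers lie outside $D$. The function $\varphi(z)=\min(1,(|z|/\rho-1)^+)$, evaluated at the centers, is thus admissible for $b(S)$.

The oscillation $o_i$ of $\varphi$ on disc $i$ is at most $2\min(r_i,\rho)/\rho$, and it vanishes unless that disc meets $D$. A disc that meets $D$ contains a disc of radius $\min(r_i,\rho)$ lying within distance $4\rho$ of the origin. Comparing areas gives $\sum_io_i^2\le64$. By tangency,

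$$b(S)\le\sum_{ij\in E(G[S])}(o_i+o_j)^2\le128\Delta .$$

Finally, $c(S)\ge1/R_i$ for every $i\in S$. Hence a suitable constant times $\sqrt{R_i}$ is a load, and Theorem 2 applies. □

**Corollary 3.** *Suppose that (H) holds and that the second Laplacian eigenvalue of $G[U]$ is at least $\gamma>0$. Let $\delta$ be the number of edges between $K$ and $U$. Then $\mu_1=\Theta(\delta/n)$, and $T$ equals $n\sqrt{n/\delta}$ up to polylogarithmic factors. Here the constants depend on $\Delta$ and $\gamma$.*

*Proof.* Let $\bar f$ be the mean of $f$ on $U$. Then $\sum_i(f_i-\bar f)^2\le\|f\|^2/\gamma$. Summing $\bar f^2\le2f_i^2+2(f_i-\bar f)^2$ over the edges to $K$ gives $\delta\bar f^2=O(\|f\|^2)$. Since $\delta\le\Delta n$, it follows that $\mu_1=\Omega(\delta/n)$. The constant function gives $\mu_1\le\delta/n$ and $c(U)\le\delta$.

Every $\varphi$ admissible for $b(U)$ has $\sum_i(\varphi_i-\bar\varphi)^2\ge n/20$, so $b(U)\ge\gamma n/20$. Now (4) with $S=U$, together with (5), gives $W=\Theta(n\sqrt{n/\delta})$. □

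### 7.5 Summary

Table 1 compares $T$ with the two classical scales: $n/\mu_1$ for ordinary relaxation and $n/\sqrt{\mu_1}$ for square-root acceleration. The second and third rows follow from Corollary 2. On the square grid $R_i=O(\log n)$, and on the strip $R_i$ is comparable to the distance from $i$ to the labels.

**Table 1.** Steps needed to halve the error, omitting logarithmic factors

| Graph and labels | $n/\mu_1$ | $n/\sqrt{\mu_1}$ | Optimal $T$ |
|---|---|---|---|
| Cube in $\mathbb Z^d$, $d\ge2$, labelled boundary | $n^{1+2/d}$ | $n^{1+1/d}$ | $n$ |
| Square grid, one labelled vertex | $n^2$ | $n^{3/2}$ | $n$ |
| Strip of width 3, labelled ends | $n^3$ | $n^2$ | $n^{3/2}$ |
| Expander, $\delta$ edges to the labels | $n^2/\delta$ | $n^{3/2}/\sqrt\delta$ | $n^{3/2}/\sqrt\delta$ |

## 8 Discussion and Remarks

**One Factor Is Not Enough.** Kahan's determinant argument [Kah58], combined with an energy estimate, shows that reordering alone cannot improve Young's exponent.

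**Proposition 1.** *Let $\Lambda=\mathbf 1^\top A^{-1}\mathbf 1$. A schedule that halves the error and uses a single factor has length at least $\sqrt{n\Lambda}/4$. On a cube in $\mathbb Z^d$ this is $\Omega(n^{1+1/d})$.*

*Proof.* Let the length be $\ell$ and the factor be $\omega=2-\varepsilon$. The factors 0 and 2 give isometries, so $0<\varepsilon<2$. Start from $f=A^{-1}\mathbf 1$, for which $\|f\|^2=\sum_if_i=\Lambda$. The final sum of the values is $\langle Mf,f\rangle\le\Lambda/2$.

A step of size $s_t$ at vertex $i$ lowers the energy by $\varepsilon d_is_t^2/\omega\ge\varepsilon s_t^2/2$. Hence

$$\Lambda^2/4\le\ell\sum_ts_t^2\le2\ell\Lambda/\varepsilon,$$

so $\ell\ge\varepsilon\Lambda/8$.

We also have $|1-\varepsilon|^\ell=|\det M|\le2^{-n}$. For $\varepsilon\le1/2$ this gives $\ell\ge n/(2\varepsilon)$. For larger $\varepsilon$ the same bound follows from $\ell\ge n$. Multiplying the two bounds proves the first claim.

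On a cube, let $u$ be the distance to the boundary. Then $\Lambda\ge(\sum_iu_i)^2/\|u\|^2=\Omega(n^{1+2/d})$. □

**The Path Is an Exception.** Condition (H) cannot simply be removed. On a path with labelled ends, a relaxation replaces two adjacent increments of $f$ by convex combinations of them. The increments of $A^{-1}\mathbf 1$ are $O(n)$, so from this start every step changes a value by $O(n)$. The sum of the values must fall by $\Lambda/2=\Omega(n^3)$, and therefore $T=\Omega(n^2)$. In contrast, the proof of Corollary 2 gives $W=O(n^{3/2})$. On the path, the reflections only permute the increments and generate a finite group.

**Adaptive Rules.** The lower bound in Theorem 2 concerns fixed schedules. Lemma 4 applies to every single-vertex descent rule, including the steepest rule of [MH06] and rules that know the solution. In the setting of Corollary 3, any such rule needs $\Omega(n\sqrt{n/\delta})$ steps to bring the constant error 1 down to $1/2$ at every vertex.

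**What Is Counted.** We count relaxations, and not the work of finding or storing the schedule. The schedule is chosen once for $(G,K)$ and then serves all labels and initial guesses. Every step is nonexpansive, so rounding errors accumulate at most additively in the energy norm. The constants and the logarithmic exponent are large, and we do not claim a practical advantage over multigrid. The sharp power of the logarithm and the case of unbounded degree remain open.

## 9 Conclusion

On bounded-degree graphs satisfying (H), the best speed of the method of relaxations is set by the ratios $b(S)/c(S)$. They compare the cost of splitting a set with the cost of moving it as a whole. The square root of the condition number is the right answer for expanders. On lattice domains, a nearly linear number of the classical energy-decreasing updates is enough.
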